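\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}

\title{A Quantum Search Decoder for Dynamic Programming with Independent Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical decoders for sequence models merge hypotheses that reach the same
configuration, so their cost depends on the number of configurations. The cost
of quantum search decoding depends on the number of strings, which can be far
larger.

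We combine the two savings when the scores at different configurations are
independent random variables. Their distributions are arbitrary, and the
algorithm needs only training samples. For input length $n$, branching ratio $R$
and scores of $\poly(n)$ bits, it finds an exactly optimal parse with
probability $0.9$ using
$\sqrt S\,\poly(n,R)\,2^{O(\sqrt{n\log R\,\log(n\log R)})}$ score queries. Here
$S$ is the number of configurations that Viterbi or A$^*$ search may have to
expand. The query speedup is quadratic whenever the remaining factors are
$S^{o(1)}$.

For dynamic programming over the subsets of $n$ items, this gives
$2^{n/2+o(n)}$ queries for every independent score distribution. The exponent is
optimal, and the known worst-case algorithm uses $O^*(1.817^n)$ queries. We also
show that independence cannot be dropped: in the worst case, finding a path in
the hypercube takes $\Omega(2^{(1/2+\gamma)n})$ quantum queries for some constant
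$\gamma>0$.
\end{abstract}

\section{Background and Context}

To decode a sequence model under a grammar is to find the best-scoring string
that the grammar accepts. Bausch, Subramanian and Piddock \cite{BSP} proposed
doing this by quantum search over complete hypotheses. For power-law token
distributions they obtain $R^{nf}$ iterations with $f<1/2$, where $R$ is the
branching ratio and $n$ the length. Their classical baseline samples or
enumerates the $R^n$ paths of a tree.

Practical decoders do something more. When two hypotheses reach the same
configuration, only the better one is kept. This is \emph{recombination}, and it
underlies the Viterbi algorithm and A$^*$ search with duplicate detection. The
number of configurations can still be huge: $R^m$ contexts per step for a model
that remembers $m$ tokens, or $2^n$ coverage sets when $n$ words have to be
ordered or translated \cite{TN}. But it is often much smaller than the number of
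paths. In the last example there are $n!$ paths, and even $\sqrt{n!}$ is far
worse than $2^n$. To beat such a decoder quadratically, a quantum algorithm needs
the square root of the number of \emph{configurations}.

Existing methods do not provide this in general. Quantum backtracking and
branch-and-bound \cite{MonBT,AK,MonBB} give a square root for trees, and pay
again for each path into a configuration. Quantum shortest-path search
\cite{DHHM} saves a square root of the degree but visits every vertex.
Weso\l owski and Piddock \cite{WP} find short paths with a square root in the
size of the graph, for undirected graphs that satisfy special electrical or
random-walk conditions. For the graph of all subsets, Ambainis et al.\ \cite{ABI}
achieve $O^*(1.817^n)$; see \cite{GKMV,CVZZ} for extensions. We know of no lower
bound for their problem beyond the exponent $n/2$ of unstructured search.

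The analysis in \cite{BSP} takes the input to be random and independent of the
grammar. We show that a related assumption, independence across configurations,
lets quantum search and recombination work together. Instead of comparing a
hypothesis with all its rivals, we compare it with its nearby rivals and with
distant rivals taken from \emph{training samples}. The optimal parse passes this
test, and only a subexponential number of hypotheses per configuration do.

Training on a product distribution recalls self-improving algorithms \cite{ACC},
and our counting argument is related to the use of sunflowers in DNF
sparsification \cite{GMR}. Our lower bound belongs with the recent results beyond
the certificate barrier for subgraph detection \cite{GZ,CGZ} and the conditional
bounds for directed paths in \cite{CGP}. It does not use them; the ideas that it
does borrow are credited in Appendix~\ref{app}.

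\section{Main Results}

We describe a decoder by its \emph{trellis}. This is a known directed multigraph
with layers $V_0=\{s\},V_1,\dots,V_n=\{t\}$ and edges only from one layer to the
next. Vertices are configurations, edges are tokens, and all final configurations
are merged into $t$. Every vertex lies on an $s$--$t$ path and has at most $R$
outgoing edges. We take $n,R\ge2$, and logarithms are to base $2$.

The input gives each edge a cost $c(e)\in\{0,\dots,2^b-1\}$, such as a rounded
negative log-probability. A rejected token gets a prohibitive cost. The
\emph{row} $X_v$ lists the costs of the edges leaving $v$. One query returns one
row, and queries may be made in superposition.

\medskip\noindent
\begin{tabular}{ll}
\multicolumn{2}{l}{\textsc{Most Likely Parse}}\\
\textbf{Input:} & A trellis, and query access to its rows $X=(X_v)_v$.\\
\textbf{Question:} & Find an $s$--$t$ path of minimum total cost.
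\end{tabular}
\medskip

The input is \emph{independent} if its rows are independent random variables.
Each row may have its own distribution, and entries within a row may be
correlated in any way. One example is a power law whose ranking is drawn
independently at each configuration. Another is a fixed table of token
probabilities from which each configuration independently rejects a random
subset, a version of the random grammar of \cite[Sec.~4]{BSP}. A
\emph{training sample} is an independent copy of $X$, available without queries.

Let $g(v)$ be the minimum cost of an $s$--$v$ path. Let $h$ be a known
\emph{consistent heuristic}: it has values in $\{0,\dots,n2^b\}$, $h(t)=0$, and
$h(u)\le c(e)+h(v)$ for every edge $e=(u,v)$ on every possible input. The choice
$h=0$ is always allowed. Put
\[
S=\#\{v:\ g(v)+h(v)\le g(t)\}.
\]
These are the configurations that A$^*$ may expand. There are at most
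$|V|=\sum_i|V_i|$ of them, the number handled by the Viterbi algorithm.

\begin{theorem}\label{th:main}
Let $0<\epsilon\le1/2$ and $\Lambda=\log(n\log R/\epsilon)$. There is a quantum
algorithm that uses $\poly(n,\log R,1/\epsilon)$ training samples and has the
following property. For every trellis and every independent input, with
probability at least $1-\epsilon$ it answers \textsc{Most Likely Parse} after at
most
\[
\sqrt S\cdot\poly(n,R,b,1/\epsilon)\cdot2^{O(\sqrt{n\Lambda\log R})}
\]
queries. The probability is over the input, the samples and the measurements. All
implied constants are absolute.
\end{theorem}

The samples are turned into a classical table of distances, which depends on the
distribution but not on the input. The same bound holds for the number of
coherent look-ups in this table. Building it takes time polynomial in $|V|$, so
the theorem is a statement about queries and look-ups, and does not include
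preprocessing time.

The square root is the right dependence.

\begin{proposition}\label{prop:tight}
If some layer of a trellis has $K\ge2$ vertices, there is an independent input on
which success probability $0.9$ requires $\Omega(\sqrt K)$ quantum queries and
$\Omega(K)$ classical queries.
\end{proposition}

In the \emph{hypercube} trellis the vertices are the subsets of $\{1,\dots,n\}$
and each edge adds one element. It models decoding with coverage sets and the
vertex-ordering problems of \cite{ABI}. Here $R=n$ and $S\le2^n$.

\begin{corollary}
For every independent input on the hypercube with $b=\poly(n)$,
\textsc{Most Likely Parse} can be answered with probability $0.9$ using
$2^{n/2+O(\sqrt n\log n)}$ quantum queries. Some independent inputs need
$2^{n/2-o(n)}$ quantum and $2^{n-o(n)}$ classical queries.
\end{corollary}

Likewise, a model that remembers $m$ tokens is decoded with $(R^m)^{1/2+o(1)}$
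queries, for independent inputs with constant $\epsilon$ and $b=\poly(n)$, if
$m\to\infty$ and $n\Lambda=o(m^2\log R)$.

Our second result shows that the corollary fails for arbitrary inputs. It
concerns \textsc{Path in the Hypercube} \cite{ABI}: given query access to a set
of open edges, decide whether an open directed path leads from the empty set to
the full set. This is the case of costs in $\{0,1\}$.

\begin{theorem}\label{th:lower}
There is a constant $\gamma>0$ such that \textsc{Path in the Hypercube} has
worst-case bounded-error quantum query complexity $\Omega(2^{(1/2+\gamma)n})$,
even if a query returns a whole row.
\end{theorem}

The constant we obtain is very small. It is enough to rule out a fully quadratic
black-box speedup for dynamic programming over subsets. By the minimax theorem,
it also shows that Theorem~\ref{th:main} is false without independence.

\section{Quantum Search Decoding with Recombination}

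\subsection{Preparing the Trellis}

Our test looks a few steps backwards, so we first bound the in-degrees.

\begin{lemma}\label{lem:kraft}
It suffices to prove Theorem~\ref{th:main} for trellises with in-degrees at most
$R$.
\end{lemma}
\begin{proof}
Let $p(v)$ be the number of $s$--$v$ paths. Move $v\in V_i$ to layer
$i+\lceil\log_Rp(v)\rceil$, which is at most $2n$. An edge $e=(u,v)$ now spans
$\ell_e\ge\max\{1,\log_R(p(v)/p(u))\}$ layers. Summing over the edges into $v$
gives $\sum_eR^{-\ell_e}\le\sum_ep(u)/p(v)=1$. By Kraft's inequality there is an
$R$-ary tree with root $v$ and one leaf at depth $\ell_e$ for each such $e$.
Direct it towards $v$, identify the leaf of $e$ with $u$, and let the edge at that
leaf carry the cost $c(e)$. The other edges cost $0$, and the new vertices get the
heuristic value $h(v)$.

Paths, costs and independence are preserved. If a new vertex is counted in $S$,
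then by consistency it lies on the route of an edge whose tail was already
counted. So $S$ grows by a factor of at most $2nR+1$.
\end{proof}

From now on all degrees are at most $R$. Note that $|V|\le(n+1)R^n$.

To break ties, number the edges leaving each vertex from $0$, and add
$jR^{-(i+1)}$ to the cost of edge number $j$ at a vertex of $V_i$. The total
added along a path is less than $1$, so a path of minimum \emph{perturbed} cost
also has minimum cost. Two different paths with the same endpoints have different
fractional parts, whatever the rows are. Let $\dist(u,v)$ be the minimum
perturbed cost of a $u$--$v$ path, and let $\pi^*$ be the path attaining
$\dist(s,t)$.

\subsection{Pruning against Training Samples}

Set
\begin{equation}\label{eq:par}
W=\Bigl\lceil\sqrt{n\Lambda/\log R}\Bigr\rceil,\qquad
r=\bigl\lceil\log(8|V|^2/\epsilon)\bigr\rceil,\qquad
N=\lceil4n^2r/\epsilon\rceil .
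\end{equation}
Draw training samples $X^1,\dots,X^N$, and write $X^0=X$. Let $\dist_l$ be the
perturbed distance in $X^l$.

Consider $u\in V_i$ and $v\in V_j$ that are joined by a path. Call the pair
\emph{short} if $j-i\le2W$, and \emph{long} otherwise. The \emph{middle} of a long
pair consists of the layers $i+W,\dots,j-W-1$. Let $D_l(u,v)$ be the perturbed
distance from $u$ to $v$ when the middle rows come from $X^l$ and all others from
$X$. Thus $D_0(u,v)=\dist(u,v)$, and
\begin{equation}\label{eq:hybrid}
D_l(u,v)=\min_{a\in V_{i+W},\ a'\in V_{j-W}}
\bigl[\dist(u,a)+\dist_l(a,a')+\dist(a',v)\bigr].
\end{equation}

\begin{definition}
For a short pair let $\theta(u,v)=\dist(u,v)$. For a long pair let $\theta(u,v)$
be the $r$-th largest of $D_1(u,v),\dots,D_N(u,v)$. A path is \emph{admissible}
if each of its subpaths, say from $u$ to $v$, has perturbed cost at most
$\theta(u,v)$.
\end{definition}

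Subpaths of admissible paths are admissible. At most $R^W$ vertices $a$ and $R^W$
vertices $a'$ matter in \eqref{eq:hybrid}. So with the distances $\dist_l$
tabulated, admissibility can be decided deterministically with $O(nR^{2W})$
queries and $O(n^2NR^{2W})$ look-ups.

\subsection{The Decoder}

Algorithm~\ref{alg} searches the tree of admissible prefixes. It never stores the
configurations it has seen.

\begin{algorithm}[ht]
\begin{algorithmic}
\State \textbf{Training:} tabulate $\dist_l(a,a')$ for all $a,a'$ and $1\le l\le N$
\Function{Cost}{path $\pi$ from $s$ to $v$}
  \State \Return $c(\pi)+h(v)$ if $\pi$ is admissible, and $\infty$ otherwise
\EndFunction
\Function{Branch}{$\pi$}
  \State \Return all extensions of $\pi$ by one edge
\EndFunction
\State \Return \Call{QuantumBranchAndBound}{\textsc{Cost}, \textsc{Branch}}
\end{algorithmic}
\caption{Quantum search decoding with recombination.}\label{alg}
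\end{algorithm}

The last line uses the following result.

\begin{lemma}[Montanaro \cite{MonBB}]\label{lem:bb}
Let a rooted tree of bounded degree and depth $L$ be given by an oracle for the
children of a node and an oracle for its cost. Costs lie in
$\{0,\dots,c_{\max}\}\cup\{\infty\}$ and do not decrease from parent to child.
Suppose that the minimum cost of a leaf is finite, and that $T$ nodes have cost at
most this minimum. With probability at least $1-\epsilon$, a quantum algorithm
that does not know $T$ finds a leaf of minimum cost after
$\sqrt T\poly(L,\log c_{\max},\log(1/\epsilon))$ oracle calls.
\end{lemma}

In Algorithm~\ref{alg}, costs do not decrease because $h$ is consistent. To bound
the degree, replace each branching by a binary tree whose inner nodes have the
cost of the parent. This multiplies $T$ by $O(R)$ and the depth by $O(\log R)$.

\section{Independent Decoder Input}

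\subsection{The Optimal Parse Survives}

\begin{lemma}\label{lem:complete}
The path $\pi^*$ is admissible with probability at least $1-\epsilon/4$.
\end{lemma}
\begin{proof}
Subpaths of $\pi^*$ are optimal, so short pairs pass. Fix layers $i,j$ with
$j-i>2W$. Let $C_l$ be the perturbed $s$--$t$ distance when the middle rows come
from $X^l$ and all others from $X$. By independence, $C_0,\dots,C_N$ are
exchangeable.

Call an index \emph{high} if fewer than $r$ other indices have a value at least as
large as its own. At most $r$ indices are high: among any $r+1$, the one with the
smallest value is not. Hence index $0$ is high with probability at most
$r/(N+1)$.

Let $\pi^*$ pass through $u\in V_i$ and $v\in V_j$. If $C_l\ge C_0$, then
\[
\dist(s,u)+D_l(u,v)+\dist(v,t)\ \ge\ C_l\ \ge\ C_0
=\dist(s,u)+\dist(u,v)+\dist(v,t),
\]
so $D_l(u,v)\ge\dist(u,v)$. If index $0$ is not high, this holds for $r$ samples,
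and so $\theta(u,v)\ge\dist(u,v)$. Now sum over the at most $n^2$ pairs of layers.
\end{proof}

\subsection{Few Hypotheses Survive}

For events $A,B$ in a finite product probability space, let $A\,\square\,B$ be the
event that there are disjoint sets of coordinates whose values force $A$ and $B$,
respectively. The van den Berg--Kesten--Reimer inequality \cite{Reimer} states
that $\Pr[A\,\square\,B]\le\Pr[A]\Pr[B]$. It needs no monotonicity, which is why
the entries of a row may be correlated.

\begin{lemma}\label{lem:hit}
With probability at least $1-\epsilon/4$, every long pair $(u,v)$ has a set of at
most $6Nn$ middle vertices that meets every $u$--$v$ path of perturbed cost at
most $\theta(u,v)$.
\end{lemma}
\begin{proof}
Fix the pair and condition on the rows of $X$ outside its middle. Then
$D_0,\dots,D_N$ are independent and identically distributed. Write
$\theta=\theta(u,v)$, $G(x)=\Pr[D_0\ge x]$ and $\delta=r/(6N)$. Each sample has
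$G(D_l)<\delta$ with probability at most $\delta$. If $G(\theta)<\delta$, then at
least $r$ samples do. This has probability at most
$\binom Nr\delta^r\le(\mathrm e/6)^r\le2^{-r}$.

Now condition also on samples with $G(\theta)\ge\delta$. The middle rows of $X$
are still independent. Let $A_k$ be the event that there are $k$ paths from $u$ to
$v$, each of perturbed cost strictly below $\theta$, with pairwise disjoint sets
of middle vertices. Then $\Pr[A_1]\le1-\delta$. The cost of a path is determined
by the rows of its own middle vertices, so $A_k\subseteq A_1\,\square\,A_{k-1}$.
Therefore $\Pr[A_{6N}]\le(1-\delta)^{6N}\le2^{-r}$.

If $A_{6N}$ fails, take a maximal family of such paths. It has fewer than $6N$
members. At most one path has perturbed cost exactly $\theta$; add it if it
exists. The middle vertices of these paths form the required set. The total
failure probability over all pairs is at most $2|V|^22^{-r}\le\epsilon/4$.
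\end{proof}

The set in Lemma~\ref{lem:hit} keeps a distance of at least $W$ from both
endpoints. This is what we gain by reading the actual rows near $u$ and $v$, and
it limits how often the set has to be used.

\begin{lemma}\label{lem:count}
If the conclusion of Lemma~\ref{lem:hit} holds, any two vertices are joined by at
most $(6Nn)^{n/W}$ admissible paths.
\end{lemma}
\begin{proof}
A short pair is joined by at most one admissible path, the optimal one. Put
$m=6Nn$. We show by induction that a pair $L\ge W$ layers apart is joined by at
most $m^{L/W-1}$ admissible paths. This is clear for $L\le2W$. For $L>2W$, each
admissible path passes through one of at most $m$ middle vertices. Such a vertex
cuts it into admissible paths of lengths $L_1,L_2\ge W$ with $L_1+L_2=L$. The
number of paths is thus at most $m\cdot m^{L_1/W-1}m^{L_2/W-1}=m^{L/W-1}$.
\end{proof}

\subsection{\textsc{Most Likely Parse}: Query Bounds}

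\begin{proof}[Proof of Theorem~\ref{th:main}]
With probability at least $1-\epsilon/2$ the conclusions of
Lemmas~\ref{lem:complete} and~\ref{lem:hit} both hold. Then the leaves of minimum
\textsc{Cost} are optimal parses, of cost $g(t)$. A prefix with \textsc{Cost} at
most $g(t)$ is admissible and ends at a vertex $v$ with $g(v)+h(v)\le g(t)$. By
Lemma~\ref{lem:count} there are at most $S(6Nn)^{n/W}$ such prefixes.
Lemma~\ref{lem:bb}, with error $\epsilon/2$, therefore bounds the number of
queries and look-ups by
\[
\sqrt S\,(6Nn)^{n/(2W)}\,R^{2W}\poly(n,R,b,1/\epsilon).
\]
By \eqref{eq:par} we have $\log(6Nn)=O(\Lambda)$, so
$(6Nn)^{n/(2W)}R^{2W}\le R^2\,2^{O(\sqrt{n\Lambda\log R})}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let each row in the given layer be all zero with probability $1/K$, and all one
otherwise. All other costs are zero. With probability at least $1/\mathrm e$
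exactly one row of the layer is zero, and its position is then uniform. Given this
event, the algorithm locates that row with probability at least
$1-\mathrm e/10>2/3$. The claims are the lower bounds for unstructured search
\cite{BBBV}.
\end{proof}

\section{Worst-Case Decoder Input}

A \emph{network} is a layered directed multigraph with a source and a sink. Its
input says which edges are open, and the task is to decide whether an open path
joins the source to the sink. We first need a network of constant depth on which
the square root fails.

\begin{proposition}\label{prop:net}
There are constants $\ell$ and $\eta>0$ such that, for all large $k$, some network
of depth $\ell$ with at most $2^{k-1}$ edges has bounded-error quantum query
complexity at least $2^{(1/2+\eta)k}$.
\end{proposition}

The proof is in Appendix~\ref{app}. We now pack copies of this network into the
hypercube, wasting so little room that the extra $\eta$ survives.

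\begin{proof}[Proof of Theorem~\ref{th:lower}]
We may assume $8\mid n$, since a cube embeds in a larger one by appending an open
path. Let $k=\lfloor\kappa n\rfloor$ for a small constant $\kappa>0$.

\emph{Step 1: the network as a register.}
A \emph{register graph} has $\{0,1\}^k$ as each layer. Each stage overwrites one
prescribed bit: it has an edge $x\to y$ whenever $x$ and $y$ agree outside that
bit. By Bene\v s's theorem \cite{Benes}, the $2k-1$ stages with bits
$1,\dots,k,\dots,1$ can route any permutation along vertex-disjoint paths.

Delete the vertices of the network that lie on no source--sink path, and consider
two consecutive layers. Give each vertex of the first an aligned block of
addresses, of size equal to its out-degree rounded up to a power of two. The
blocks fit, because their total size is at most $2^k$. Allocate blocks for the
in-degrees of the second layer in the same way. Then:
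\begin{enumerate}
\item route each vertex to the first address of its block ($2k-1$ stages);
\item spread it over the block by a binary tree ($k$ stages);
\item use one register edge for each network edge, open exactly when the network
edge is open (one stage);
\item route each edge into the block of its head ($2k-1$ stages);
\item merge each block into its first address ($k$ stages).
\end{enumerate}
The register edges used in steps 1, 2, 4 and 5 are always open, and unused ones
are closed. We obtain a register graph with $\Delta\le6\ell k$ stages that has an
open path across it exactly when the network does. We take $\kappa$ small enough
that $\Delta\le n/16$.

\emph{Step 2: registers in the cube.}
Split the $n$ elements into pairs. A subset meets each pair in $0$, $1$ or $2$
elements; call the pair \emph{empty}, \emph{half} or \emph{full}. The list of
these states is the \emph{pattern} of the subset. A half pair stores one bit.

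Start from a pattern with $n/8$ empty, $n/4$ half and $n/8$ full pairs, and let
$k$ of the half pairs hold the register. To overwrite a bit, first add one element
of a designated empty pair, which then holds the new value. Next, complete the
pair that held the old value. Register edges become internally disjoint paths of
length two. The $\Delta$ stages follow a fixed sequence of $2\Delta+1$ patterns,
which we call a \emph{schedule}. The other $n/4-k$ half pairs are never touched,
so one schedule carries $2^{n/4-k}$ disjoint copies of the register graph.

\emph{Step 3: many schedules.}
Permute the pairs uniformly at random. At each step, the pattern of the schedule
is then uniform among those with the same numbers of empty, half and full pairs.
These numbers are within $\Delta$ of $(n/8,n/4,n/8)$. By Stirling's formula, the
number of such patterns is at least
\[
N_0=2^{3n/4-O(\Delta^2/n)}/\poly(n).
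\]
Patterns at different steps belong to subsets of different sizes. So if fewer
than $N_0/(2\Delta+1)$ schedules have been chosen, a random one shares no pattern
with them with positive probability. Choosing greedily gives
\[
J\ \ge\ 2^{n-k-O(\Delta^2/n)}/\poly(n)
\]
vertex-disjoint copies of the register graph.

\emph{Step 4: the bound.}
Open all edges below the first layer of the copies and above their last layer.
Between these layers, close everything that the copies do not use. Give each copy
its own input. The cube now computes the OR of $J$ instances of the network, and
each row depends on at most one input bit. Quantum query complexity is
multiplicative, up to a constant, under composition of Boolean functions
\cite{HLS,Rei}. The number of queries is therefore at least
\[
\Omega\bigl(\sqrt J\,2^{(1/2+\eta)k}\bigr)
=2^{n/2+\eta k-O(\ell^2k^2/n)}/\poly(n).
\]
For small enough $\kappa$, the gain $\eta\kappa n$ exceeds the loss
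$O(\ell^2\kappa^2n)$ by a positive multiple of $n$.
\end{proof}

\section{Summary and Conclusions}

With independent scores, a quantum decoder can keep both the square root of
quantum search and the savings of recombination, up to a factor
$\poly(n,R)\,2^{\tilde O(\sqrt{n\log R})}$. On the hypercube this settles the
query exponent for independent inputs at $1/2$. For arbitrary inputs the exponent
is strictly larger.

Three limitations remain. The overhead removes the advantage when the input is
long compared with the squared logarithm of the number of configurations, and we
do not know whether it can be made polynomial in $n$. The training table is large
and has to be rebuilt when the distribution changes. Finally, the worst-case
exponent of the hypercube lies somewhere between $1/2+\gamma$ and $\log1.817$.

\begin{thebibliography}{99}
\bibitem{BSP} J.~Bausch, S.~Subramanian, S.~Piddock. A quantum search decoder for
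natural language processing. arXiv:1909.05023.
\bibitem{TN} C.~Tillmann, H.~Ney. Word reordering and a dynamic programming beam
search algorithm for statistical machine translation. \emph{Comput. Linguist.} 29
(2003).
\bibitem{MonBT} A.~Montanaro. Quantum walk speedup of backtracking algorithms.
arXiv:1509.02374.
\bibitem{AK} A.~Ambainis, M.~Kokainis. Quantum algorithm for tree size estimation,
with applications to backtracking and 2-player games. arXiv:1704.06774.
\bibitem{MonBB} A.~Montanaro. Quantum speedup of branch-and-bound algorithms.
\emph{Phys. Rev. Research} 2 (2020). arXiv:1906.10375.
\bibitem{DHHM} C.~D\"urr, M.~Heiligman, P.~H\o yer, M.~Mhalla. Quantum query
complexity of some graph problems. \emph{SIAM J. Comput.} 35 (2006).
\bibitem{WP} A.~Weso\l owski, S.~Piddock. Advances in quantum algorithms for the
shortest path problem. arXiv:2408.10427.
\bibitem{ABI} A.~Ambainis, K.~Balodis, J.~Iraids, M.~Kokainis, K.~Pr\=usis,
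J.~Vihrovs. Quantum speedups for exponential-time dynamic programming algorithms.
SODA 2019. arXiv:1807.05209.
\bibitem{GKMV} A.~Glos, M.~Kokainis, R.~Mori, J.~Vihrovs. Quantum speedups for
dynamic programming on $n$-dimensional lattice graphs. arXiv:2104.14384.
\bibitem{CVZZ} S.~Caroppo, J.~Vihrovs, D.~Zajakina, A.~Zajakins. Quantum
time-space tradeoffs for exponential dynamic programming. arXiv:2604.02233.
\bibitem{ACC} N.~Ailon, B.~Chazelle, K.~Clarkson, D.~Liu, W.~Mulzer, C.~Seshadhri.
Self-improving algorithms. \emph{SIAM J. Comput.} 40 (2011).
\bibitem{GMR} P.~Gopalan, R.~Meka, O.~Reingold. DNF sparsification and a faster
deterministic counting algorithm. \emph{Comput. Complexity} 22 (2013).
\bibitem{GZ} A.~S.~Gilani, X.~Zhou. Superlinear quantum query lower bounds for
subgraph detection. arXiv:2609.40263.
\bibitem{CGZ} A.~Cornelissen, A.~S.~Gilani, X.~Zhou. A quantum lower bound for
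triangle finding. arXiv:2611.06751.
\bibitem{CGP} A.~Cornelissen, A.~S.~Gilani, S.~Patro. Quantum algorithms for path
and cycle containment problems. arXiv:2605.09017.
\bibitem{Reimer} D.~Reimer. Proof of the van den Berg--Kesten conjecture.
\emph{Combin. Probab. Comput.} 9 (2000).
\bibitem{BBBV} C.~Bennett, E.~Bernstein, G.~Brassard, U.~Vazirani. Strengths and
weaknesses of quantum computing. \emph{SIAM J. Comput.} 26 (1997).
\bibitem{Benes} V.~Bene\v s. \emph{Mathematical Theory of Connecting Networks and
Telephone Traffic}. Academic Press, 1965.
\bibitem{HLS} P.~H\o yer, T.~Lee, R.~\v Spalek. Negative weights make adversaries
stronger. STOC 2007.
\bibitem{Rei} B.~Reichardt. Reflections for quantum query algorithms. SODA 2011.
\bibitem{BBC} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, R.~de Wolf. Quantum lower
bounds by polynomials. \emph{J. ACM} 48 (2001).
\bibitem{BIVW} A.~Bogdanov, Y.~Ishai, E.~Viola, C.~Williamson. Bounded
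indistinguishability and the complexity of recovering secrets. CRYPTO 2016.
\bibitem{BT} M.~Bun, J.~Thaler. A nearly optimal lower bound on the approximate
degree of AC$^0$. arXiv:1703.05784.
\bibitem{She} A.~Sherstov. The approximate degree of DNF and CNF formulas.
arXiv:2209.01584.
\bibitem{BKT} M.~Bun, R.~Kothari, J.~Thaler. Quantum algorithms and approximating
polynomials for composed functions with shared inputs. arXiv:1809.02254.
\bibitem{Spa} R.~\v Spalek. A dual polynomial for OR. arXiv:0803.4516.
\bibitem{Raz} A.~Razborov. A new kind of tradeoffs in propositional proof
complexity. \emph{J. ACM} 63 (2016).
\bibitem{BGMT} S.~Benabbas, K.~Georgiou, A.~Magen, M.~Tulsiani. SDP gaps from
pairwise independence. \emph{Theory Comput.} 8 (2012).
\end{thebibliography}

\appendix
\section{A Hard Network of Constant Depth}\label{app}

We prove Proposition~\ref{prop:net}. Notation in this appendix is local.

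Two distributions are \emph{$T$-wise indistinguishable} if they agree on every set
of at most $T$ coordinates \cite{BIVW}. The acceptance probability of a quantum
algorithm is a polynomial of degree at most twice its number of queries
\cite{BBC}. So an algorithm with at most $T/2$ queries cannot tell such
distributions apart. We construct two of them on the inputs of a network, one
almost always connected and the other almost never.

Hardness amplification of this general kind was developed for circuits and DNFs in
\cite{BT,She,BKT}. The difficulty here is that the network must stay small, so its
expensive parts have to be shared between many paths without letting those paths
mix. Sharing variables along a sparse graph resembles Razborov's hardness
condensation \cite{Raz}. Combining sparsity with pairwise uniformity follows
\cite{BGMT}, and Lemma~\ref{lem:dual} is a variant of \v Spalek's dual polynomial
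\cite{Spa}.

\subsection{Locks, Lists and a Sparse Graph}

\begin{lemma}\label{lem:dual}
There is a constant integer $C\ge1$ with the following property. For integers
$q\ge2$ and $A\ge8q$, let $d=\lfloor\sqrt{A/(2q)}\rfloor$. There are distributions
$\lambda_0,\lambda_1$ on $\{0,\dots,A\}$ with equal moments up to order $d$ and
mean at most $C$, such that
\[
\lambda_0(0)\ge1-C/q,\qquad\lambda_1(0)=0,\qquad\lambda_1(1)\ge1-C/q .
\]
\end{lemma}
\begin{proof}
Let $Y=\{0,1,q\}\cup\{2qi^2:1\le i\le d\}$. On $Y$, let $\omega(x)$ be
proportional to $1/\prod_{y\in Y\setminus\{x\}}(x-y)$, with $\omega(0)=1$. These
are divided-difference weights. They alternate in sign, and
$\sum_x\omega(x)p(x)=0$ for every polynomial $p$ of degree at most $d$. Direct
calculation gives
\[
|\omega(q)|=\frac1{q-1}\prod_{i=1}^d\Bigl(1-\frac1{2i^2}\Bigr)^{-1}\le\frac6{q-1},
\]
and, for $x=2qi^2$,
\[
|\omega(x)|=\frac{q}{(x-1)(x-q)}\cdot\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le\frac2{qi^4}.
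\]
Outside $\{0,1\}$ the total weight is thus $O(1/q)$ and the first moment is
$O(1)$. The positive and negative parts of $\omega$ have the same mass
$1+O(1/q)$. Normalise them to obtain $\lambda_0$ and $\lambda_1$.
\end{proof}

Let $q$ be a large even integer. Set $c=400$, $\Gamma=\mathbb Z_q^6$, $Q=q^6$ and
\[
M=(Q-1)(Q/2-1),\qquad P=M^{30},\qquad A=\lfloor M/(2C)\rfloor .
\]
Let $d=\Theta(\sqrt{M/q})$ and $D=\Theta(\sqrt{P/q})$ be the degrees that
Lemma~\ref{lem:dual} gives for the ranges $A$ and $P$.

A \emph{lock of width $A$} consists of $c$ bundles in series, each made of $A$
parallel edges. To \emph{encode} a bit $z$, draw $a\sim\lambda_z$ independently
for each bundle and open a uniformly random set of $a$ of its edges. The
probability of any pattern on $d$ edges of a bundle is a polynomial in $a$ of
degree at most $d$. So the two encodings are $d$-wise indistinguishable. The lock
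is connected if $z=1$. If $z=0$, it is connected with probability at most
$(C/q)^c$. Locks of width $P$ are defined in the same way, and are $D$-wise
indistinguishable.

\begin{lemma}\label{lem:list}
There are $d$-wise indistinguishable distributions $\nu_0,\nu_1$ on lists
$\sigma\in\Gamma^M$ such that, under $\nu_z$, the zero entries form a uniformly
random set of size $a\sim\lambda_z$, and $\sigma_i-\sigma_j$ is uniform on
$\Gamma$ for all $i\ne j$.
\end{lemma}
\begin{proof}
Draw a base list of nonzero elements, independently of $z$, and overwrite a random
set of $a\sim\lambda_z$ positions with zero. As for locks, the two results are
$d$-wise indistinguishable.

Consider two kinds of base list. The first is a random ordering of $Q/2-1$ copies
of each nonzero element. For it,
\[
\Pr[\sigma_i=\sigma_j]\le\frac{Q/2-2}{M-1}+\frac{\E[a(a-1)]}{M(M-1)}
\le\frac{Q/2-3/2}{M-1}=\frac1Q ,
\]
where we used $\E[a^2]\le AC\le M/2$. The second repeats a single random nonzero
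element, and gives $\Pr[\sigma_i=\sigma_j]\ge1-2C/M\ge1/Q$. Some mixture of the two
gives exactly $1/Q$. The same mixture works for both values of $z$, because only
the first two moments of $a$ enter.

The resulting distribution is invariant under all permutations of the nonzero
elements. Each nonzero element is a difference of two distinct nonzero elements in
exactly $Q-2$ ways. So, conditioned on being nonzero, $\sigma_i-\sigma_j$ is
uniform on the nonzero elements.
\end{proof}

\begin{lemma}\label{lem:sparse}
There is a bipartite multigraph $B$ with $P$ left vertices of degree $M$ and $8CP$
right vertices of degree at most $M/(4C)$, in which every set of $x\le P/M^{12}$
vertices spans at most $1.1x$ edges.
\end{lemma}
\begin{proof}
Choose the right endpoint of each edge independently and uniformly. The degree
bound holds with probability $1-o(1)$ by a Chernoff bound. Let
$y=\lceil1.1x\rceil$. The probability that some $x$ vertices span $y$ edges is at
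most
\[
\binom{9CP}{x}\binom{xM}{y}\Bigl(\frac{x}{8CP}\Bigr)^y
\le\Bigl(O(1)\,M^{1.1}(x/P)^{0.1}\Bigr)^x\le\bigl(O(M^{-0.1})\bigr)^x .
\]
The sum over $x\ge1$ is $o(1)$.
\end{proof}

\subsection{A Gadget with Shared Keys}

The gadget has an input node and an output node for each left vertex $u$ of $B$.
It encodes a string $z\in\{0,1\}^P$ as follows. Independently, draw uniform
\emph{keys} $\phi_u,\psi_v\in\Gamma$ for all left vertices $u$ and right vertices
$v$, and a list $(\sigma_e)_{e\ni u}\sim\nu_{z_u}$ for each $u$. Give the edge
$e=(u,v)$ the \emph{label}
\[
w_e=\psi_v-\phi_u+\sigma_e .
\]
Call $e$ \emph{tight} if $\sigma_e=0$. The gadget has five parts in series, where
$g$ ranges over $\Gamma$.
\begin{enumerate}
\item A lock from input $u$ to a node $(u,g)$, encoding $[g=\phi_u]$.
\item For each $e=(u,v)$, an adder that leads from $(u,g)$ to $(v,g+w_e)$.
\item A lock from $(v,g)$ to a node $(v,g)'$, encoding
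$[g=\psi_v\text{ and exactly one edge at $v$ is tight}]$.
\item For each $e=(u,v)$, an adder that leads from $(v,g)'$ to $(u,g-w_e)'$.
\item A lock from $(u,g)'$ to output $u$, encoding $[g=\phi_u]$.
\end{enumerate}
All locks have width $A$, and are drawn independently given the bits they encode.
An adder has its own inner nodes and changes one of the six coordinates of $g$ in
each of six layers. It has $6Qq$ edges, and whether each is open depends only on
$w_e$. So the gadget has depth $3c+12$ and $\Theta(PMQq)$ edges.

\begin{lemma}\label{lem:correct}
If every lock is connected exactly when it encodes $1$, then input $u$ can reach
no output other than $u$. It reaches output $u$ exactly when some edge $(u,v)$ is
the only tight edge at $v$. The latter event has probability at most $C/q$ if
$z_u=0$, and at least $1/2$ if $z_u=1$.
\end{lemma}
\begin{proof}
From input $u$ we reach only $(u,\phi_u)$. Through $e=(u,v)$ we then reach
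$(v,\psi_v+\sigma_e)$, and we pass the next lock exactly when $e$ is the only
tight edge at $v$. An edge $e'=(u',v)$ then leads to
$(u',\phi_{u'}-\sigma_{e'})'$. We pass the last lock exactly when $e'$ is tight,
that is, when $e'=e$.

If $z_u=0$, there is a tight edge at $u$ with probability at most $C/q$. If
$z_u=1$, there is exactly one with probability at least $1-C/q$. Each of the at
most $M/(4C)$ edges from other left vertices to its right endpoint is tight with
probability at most $C/M$. So none of them is tight with probability at least
$3/4$.
\end{proof}

\begin{lemma}\label{lem:degree}
Let $F$ be a monomial in $T\le\sqrt P\,M$ edge variables of the gadget. Then
$\E[F\mid z]$ is a linear combination of functions that each depend on at most
$14T/d^2$ bits of $z$.
\end{lemma}
\begin{proof}
\emph{Mark} a vertex of $B$ if $F$ contains more than $d$ variables from one of
its locks. The number $t$ of marked vertices is at most $T/d$. Call an edge of $B$
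\emph{exposed} if its right endpoint is marked.

Average over the locks, with keys and lists fixed. Locks at unmarked vertices
contribute constants. What remains is a function of at most $T$ labels, the keys
of marked vertices, and the values $\sigma_e$ of exposed edges. Expand it in
characters of $\Gamma$. Each term is a constant times
\[
\prod_{e\in I}\chi_e(w_e)\ \cdot\ (\text{characters of marked keys})\ \cdot
\prod_{e\text{ exposed}}\chi'_e(\sigma_e),
\]
where $|I|\le T$ and every $\chi_e$ is nontrivial. Its expectation is a product of
one factor for each key and one for each list. Fix a term whose expectation is not
identically zero.

Let $E_u$ be the set of edges at the left vertex $u$ that are exposed or lie in
$I$. The factor for the list at $u$ can depend on $z_u$ only if $|E_u|>d$. Let $H$
be the union of the sets $E_u$ over all $u$ that have $|E_u|>d$ or have an edge in
$I$. We bound the size of $H$.

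An unmarked vertex cannot have exactly one edge in $I$, since its key would then
contribute the factor zero. Edges of $H$ at an unmarked right vertex are not
exposed, so they lie in $I$. As $d\ge2$, it follows that every unmarked vertex of
$H$ has degree at least $2$ in $H$.

Suppose an unmarked left vertex has exactly two edges $e,e'$ in $H$, and neither
is exposed. Then both lie in $I$, and its key forces $\chi_{e'}=\overline{\chi_e}$.
Its list then contributes $\E\,\chi_e(\sigma_e-\sigma_{e'})$, which is zero by
Lemma~\ref{lem:list}. So every unmarked left vertex of $H$ has degree at least
$3$, or has degree $2$ and an exposed edge.

Give each edge of $H$ a charge of $5/6$. An exposed edge passes all of it to its
left endpoint. Any other edge passes $1/3$ to the left and $1/2$ to the right.
Every unmarked vertex receives at least $1$, so
\[
|V(H)|\le t+\tfrac56|E(H)| .
\]
On the other hand, $H$ has at most $T+tM\le2TM$ edges, and hence at most
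$4\sqrt P\,M^2\le P/M^{12}$ vertices. Lemma~\ref{lem:sparse} gives
$|E(H)|\le1.1|V(H)|$. Together these inequalities give $|E(H)|\le14t$. So at most
$14t/d\le14T/d^2$ vertices $u$ have $|E_u|>d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:net}}

Put $m=\lceil\log^2q\rceil$. A \emph{stage} consists of $c$ blocks in series. Each
block consists of $m$ gadgets in parallel, with common input and output nodes. All
gadgets of a stage encode the same string $z$, independently. Assume that all
locks behave correctly. By Lemma~\ref{lem:correct}, input $u$ of the stage can
reach only output $u$, and it does so exactly when $z_u=1$, except with
probability at most $(mC/q)^c+c\,2^{-m}$.

Now take a lock of width $P$ that encodes a bit $\beta$. Replace each of its $c$
bundles by a stage that encodes the bundle's string of open edges. Merge all
inputs of that stage into one node, and likewise all its outputs. This gives a
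network of constant depth $\ell=c^2(3c+12)$ with
\[
\Sigma=\Theta(PMq^7\log^2q)\le q^{380}
\]
edges, and two distributions $\mu_0,\mu_1$ on its inputs.

The network has $O(q^{366}m)$ locks of width $A$, and it replaces $O(q^{360})$
edges of the outer lock. Since $c=400$, a union bound shows that under $\mu_\beta$
it is connected exactly when $\beta=1$, except with probability $o(1)$.

Let $T=\lfloor Dd^2/14\rfloor=\Theta(\sqrt P\,M/q^{3/2})$, which is at most
$\sqrt P\,M$. A monomial of degree at most $T$ is a product of monomials in the
separate gadgets, and these are independent given the outer lock. By
Lemma~\ref{lem:degree}, its conditional expectation is a linear combination of
functions that each depend on at most $14T/d^2\le D$ edges of the outer lock. The
expectation of such a function does not depend on $\beta$. Hence $\mu_0$ and
$\mu_1$ are $T$-wise indistinguishable, and the network needs more than $T/2$
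quantum queries.

Finally, $M=\Theta(q^{12})$ gives $T^2/\Sigma=\Theta(q^2/\log^2q)$. For large $q$
we therefore have
\[
T/2\ \ge\ \sqrt{\Sigma q}\ \ge\ \Sigma^{1/2+1/760}.
\]
Given $k$, take the largest even $q$ with $\Sigma\le2^{k-1}$. Then
$\Sigma=\Omega(2^k)$, and the proposition holds with $\eta=1/1000$. \qed

\end{document}
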